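# The Exact Phase Transition of the One-Step Estimator for Shuffled Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In shuffled regression, $Y=\Pi^\natural XB+\sigma W$ with $B$ unknown, the one-step estimator of Zhang and Li solves one assignment problem with scores $YY^\top XX^\top$. They predicted its phase transition from two moments of a score difference and a message passing heuristic. We locate the transition rigorously, and find that it differs from the prediction.

For Gaussian designs and signals of effective rank much larger than $\log n$, we give an explicit threshold, at every aspect ratio and noise level. Its constant is sharp whenever the number of permuted rows is $h=n^{1-o(1)}$. With $n$ samples and $p\asymp n$ covariates, the threshold becomes $n-h=p(1+1/\mathsf{snr})$. Without noise, the critical fraction of permuted rows is therefore $1-p/n$, whereas the predicted fraction tends to zero.

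In proportional dimensions we also find the limiting recovery probability inside the critical window. It is a product over the cycles of the hidden permutation.

## 1 Introduction

This paper concerns the model
$$Y=\Pi^\natural XB+\sigma W. \tag{1}$$
Here $X\in\mathbb R^{n\times p}$ and $W\in\mathbb R^{n\times m}$ are independent with i.i.d. standard normal entries, $B\in\mathbb R^{p\times m}$ is nonzero and unknown, and $\sigma\ge0$. The permutation matrix $\Pi^\natural$ moves $h$ rows. Put $\mathsf{snr}=\|B\|_F^2/(m\sigma^2)$. The one-step estimator of Zhang and Li (2020) is
$$\widehat\Pi\in\operatorname*{argmax}_{\Pi}\ \langle\Pi,\,YY^\top XX^\top\rangle , \tag{2}$$
where $\Pi$ ranges over permutation matrices. *Recovery* means that $\Pi^\natural$ is the unique maximizer.

The main theorem of Zhang and Li (2023b, Theorem 2) gives the mean and variance of a random score difference $\Xi$. A heuristic argument then places the transition at $2\log h\cdot\operatorname{Var}\Xi=(\mathbb E\Xi)^2$. Write $\tau_p=p/n$ and $\tau_h=h/n$. Without noise, and for comparable singular values, this prediction reads
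$$(1-\tau_h)(1+\tau_p)^2=2\tau_h\tau_p^2\log(n\tau_h). \tag{3}$$
Our aim is to determine the transition itself, with proofs on both sides of it.

### 1.1 Related work

The best earlier guarantee for (2) that we know is in Zhang and Li (2023a). It assumes $n\gg p\log^3n\log^2(n^2p^3)$ and $h\le c_0n$. It gives recovery at constant $\mathsf{snr}$ when the stable rank of $B$ is much larger than $\log^4n$, and at larger $\mathsf{snr}$ for smaller ranks. It allows sub-Gaussian designs, but excludes $p\asymp n$ and gives no sharp constant. Our leave-out argument follows the approach of that paper and of Zhang and Li (2023b). The estimator can also be viewed as one projected power step from the identity, a method studied for Wigner matrices by Araya, Braun and Tyagi (2022).

For a single response, statistical limits were studied by Pananjady, Wainwright and Courtade (2018) and made sharp for $p=o(n)$ by Lufkin, Wu and Xu (2024). Gong, Wu and Xu (2026) study detection, and Niu, Schramm and Xu (2026) study matching under an unknown rotation. These questions are different from the threshold of (2).

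With $B$ known, the problem is Gaussian database alignment, whose threshold is due to Dai, Cullina and Kiyavash (2019, 2023). Planted matchings are also treated by Semerjian, Sicuro and Zdeborová (2020), Ding, Wu, Xu and Yang (2021), and Kunisky and Niles-Weed (2022). From this literature we take the method of counting augmenting cycles by first and second moments. Testing every part of a configuration, as we do below, is familiar from small subgraph thresholds (Bollobás, 1981).

### 1.2 Our contributions

The score matrix in (2) contains two planted matchings, the truth and the identity. We solve the competition between them.

- Theorem 1 gives the sharp threshold for general $n,p,m$ and $\mathsf{snr}$.
- Corollary 1 specializes it to $p\asymp n$ and shows that (3) is false in the large-system limit. Below the threshold the estimator returns exactly the identity.
- Theorem 2 gives the recovery probability in the critical window.

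### 1.3 Notations

Rows are written as column vectors, so $Y_i=B^\top X_{\pi(i)}+\sigma W_i$. A row is *fixed* if $\pi(i)=i$ and *displaced* otherwise. Let $f=n-h$ and $i^-=\pi^{-1}(i)$, and let $c_\ell$ be the number of $\ell$-cycles of $\pi$. The operator norm is $\|\cdot\|$, and $\Phi$ is the standard normal distribution function. With $\Sigma=B^\top B+\sigma^2I_m$, put
$$T=\|B\|_F^2,\quad T_2=\|B^\top B\|_F^2,\quad a=\operatorname{tr}\Sigma,\quad b=\operatorname{tr}\Sigma^2,\quad d=T_2+\sigma^2T .$$
The *effective rank* is $\rho=T_2/\|B\|^4$. It has the order of $\operatorname{rank}B$ when the nonzero singular values are comparable. All parameters may depend on $n$, and limits are taken as $n\to\infty$.

## 2 Permutation Recovery with Two Planted Matchings

This section is deterministic.

### 2.1 Construction of the competing cycles

Relabel the columns so that the true matching is the diagonal, and define $Z$ by
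$$M_{ij}:=(YY^\top XX^\top)_{i,\pi(j)}=\mu\,\mathbf 1\{j=i\}+\nu\,\mathbf 1\{j=i^-\}+Z_{ij},\qquad \mu=fT,\quad \nu=pa. \tag{4}$$
The weight $\mu$ comes from $\mathbb EX^\top Y=fB$. The weight $\nu$ lies on the identity matching. It is the product of the typical diagonal entries of the two Gram matrices.

For a cyclic permutation $\omega$ of $k=|\omega|\ge2$ rows, let
$$D(\omega)=\sum_{i\in\omega}(M_{ii}-M_{i,\omega(i)}),\qquad \mathsf{gap}=\min_\omega\frac{D(\omega)}{|\omega|}.$$
Every permutation is a product of disjoint cycles, so recovery holds exactly when $\mathsf{gap}>0$.

The *entries* of $\omega$ are the $2k$ pairs $(i,i)$ and $(i,\omega(i))$. The entry $(i,\omega(i))$ is a *jump* if $\omega(i)\ne i^-$. A cycle with no jump is a cycle of $\pi^{-1}$, and we call it *pure*. Otherwise its $r\ge1$ jumps cut it into $r$ *arcs*, which are sequences $i,i^-,(i^-)^-,\dots$ of distinct rows. A fixed row is an arc of length one. By (4),
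$$D(\omega)\ge k(\mu-\nu)+r\nu-\sum_{i\in\omega}(Z_{i,\omega(i)}-Z_{ii}), \tag{5}$$
with equality if $\omega$ contains no fixed row. For a set $\mathcal A$ of arcs, $e\subset\mathcal A$ means that $e$ is an entry of $\omega$ with both indices in arcs of $\mathcal A$.

### 2.2 Identification of the threshold function

For $s,\nu\ge0$, define
$$\Delta(s,\nu)=\sup_{\ell,j,\epsilon}\ \frac{s\sqrt{\ell+\frac\epsilon2}+js\sqrt{\ell+\frac{\epsilon}{2j}}-(j+1)\nu}{(j+1)\ell+\epsilon}. \tag{6}$$
The supremum is over integers $\ell,j\ge1$ and signs $\epsilon=\pm1$ with $\ell+\epsilon\ge1$. A triple describes a cycle with $j$ arcs of length $\ell$ and one arc of length $\ell+\epsilon$. Thus $r=j+1$, and the denominator is $k$.

By concavity, the numerator is at most $s\sqrt{rk}-r\nu$. Letting $j\to\infty$ gives $\Delta\ge(s\sqrt\ell-\nu)/\ell$ for every $\ell$. Hence $\Delta$ is 1-Lipschitz in each argument, and
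$$\max(0,s-\nu)\le\Delta(s,\nu)\le\sup_{x\ge1}\frac{s\sqrt x-\nu}{x}=\begin{cases}s-\nu,&\nu\le s/2,\\ s^2/(4\nu),&\nu>s/2.\end{cases} \tag{7}$$

**Lemma 1.** *Let $s>0$, and let $\omega$ have $k$ rows and $r\ge1$ arcs. If $\sum_{e\subset\mathcal A}Z_e^2\le s^2|\mathcal A|/2$ for every set $\mathcal A$ of its arcs, then*
$$\sum_e|Z_e|-r\nu\le k\,\Delta(s,\nu).$$

*Proof.* Let the arc lengths be $\ell_1,\dots,\ell_r$, indexed cyclically.

**Stage I: duality.** Choose $y_1,\dots,y_r>0$, and let $y_e$ be the largest $y_t$ among the arcs that $e$ touches. Apply the hypothesis to $\mathcal A=\{t:1/y_t>u\}$ and integrate over $u>0$. This gives $\sum_eZ_e^2/y_e\le(s^2/2)\sum_t1/y_t$.

Apart from jumps, arc $t$ contains $2\ell_t-1$ entries. Since $|Z_e|\le sy_e/2+Z_e^2/(2sy_e)$,
$$\frac1s\sum_e|Z_e|\le\sum_t\Big[\ell_ty_t+\frac1{4y_t}+\frac{|y_t-y_{t+1}|}4\Big]=\max_{|\theta_t|\le1/4}\sum_t\Big[x_ty_t+\frac1{4y_t}\Big],$$
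where $x_t=\ell_t+\theta_t-\theta_{t-1}\ge1/2$. The last sum is convex in $y$ and linear in $\theta$. Taking the infimum over $y$ and using the minimax theorem, we get $\sum_e|Z_e|\le s\sum_t\sqrt{x_t}$ for some such $\theta$.

**Stage II: optimization.** Put $\phi(x)=s\sqrt x-\Delta x-\nu$. Since $\sum_tx_t=k$, it suffices to show $\sum_t\phi(x_t)\le0$.

We have $\phi(\ell)\le0$ at all positive integers. So $\Delta>0$, and the concave function $\phi$ has a maximizer $x^*$. If $x^*\le1$, Jensen's inequality gives $\sum_t\phi(x_t)\le r\phi(k/r)\le r\phi(1)\le0$.

Otherwise write $x^*=\ell+\epsilon u^*$ with $u^*\in[0,1/2]$ and $(\ell,\epsilon)$ allowed in (6). Put $\psi(u)=\phi(\ell+\epsilon u)$. Then $\psi'(0)\ge0\ge\psi'(1/2)$, and (6) gives
$$\psi(0)\le0,\qquad\psi(\tfrac12)\le0,\qquad\psi(\tfrac12)+j\psi(\tfrac1{2j})\le0\quad(j\ge1). \tag{8}$$
We have $\phi(x_t)=\psi(\beta_t+\eta_t)$, where $\beta_t=\epsilon(\ell_t-\ell)$ is an integer and $\eta_t=\epsilon(\theta_t-\theta_{t-1})$. The $\eta_t$ sum to zero, and their sum over any cyclic interval lies in $[-1/2,1/2]$.

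*Case 1: $\psi(1/2)\le\psi(-1/2)$, or no $\beta_t$ is positive.* We claim that $\psi(\beta_t+\eta_t)\le\psi(0)+\psi'(0)\eta_t$. For $\beta_t\le0$, this follows from the tangent at $0$. For $\beta_t\ge1$, it follows from
$$\psi(\beta_t+\eta_t)\le\psi(\tfrac12)\le\psi(-\tfrac12)\le\psi(0)-\tfrac12\psi'(0).$$
Summing gives $\sum_t\phi(x_t)\le r\psi(0)\le0$.

*Case 2: $\psi(1/2)>\psi(-1/2)$ and some $\beta_t$ is positive.* Let $\lambda=-\psi'(1/2)\ge0$. The function $\chi(u)=\psi(u)+\lambda u$ is concave, and nondecreasing for $u\le1/2$. We have
$$\psi(\beta_t+\eta_t)+\lambda\eta_t\le\begin{cases}\psi(1/2)-\lambda/2,&\beta_t\ge1,\\ \chi(\eta_t),&\beta_t\le0.\end{cases}$$
The first line follows from the tangent at $1/2$. For the second, if $\beta_t\le-1$ then $\psi(\beta_t+\eta_t)\le\psi(-1/2)\le\psi(\eta_t)$.

Group each index having $\beta_t\ge1$ with the $j\ge0$ indices that follow it before the next such index. If $j\ge1$, Jensen's inequality bounds the group's total by
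$$\psi(\tfrac12)-\tfrac\lambda2+j\chi(\tfrac1{2j})=\psi(\tfrac12)+j\psi(\tfrac1{2j}).$$
If $j=0$, the total is at most $\psi(1/2)$. Both are nonpositive by (8), and the added terms $\lambda\eta_t$ sum to zero. ∎

## 3 Analysis of the Phase Transition Point

Define the noise scale and the short-cycle index by
$$s=2\sqrt{(f^2\sigma^2T+npb+2c_2T^2)\log n},\qquad \Gamma=\max_{\ell\ge2}\sqrt{\frac{\log\max(c_\ell,1)}{\ell\log n}}.$$
The critical signal strength is
$$\mu_*=\nu+\max\{\Delta(s,\nu),\,s\Gamma\}. \tag{9}$$
Let $\Lambda=\mu+\nu+s$.

**Theorem 1.** *Assume $\rho/\log n\to\infty$.*

*(a) For every sequence of permutations, $\max_{i,j}|Z_{ij}|\le s+o_P(\Lambda)$ and $\mathsf{gap}\ge\mu-\mu_*-o_P(\Lambda)$.*

*(b) If also $\log h/\log n\to1$, then $\mathsf{gap}=\mu-\mu_*+o_P(\Lambda)$.*

*In particular, for fixed $\delta>0$, the recovery probability tends to one if $\mu\ge(1+\delta)\mu_*$. In case (b), it tends to zero if $\mu\le(1-\delta)\mu_*$.*

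The last two claims follow from (a) and (b) because $\mu_*\ge\max(\nu,s)$, by (7).

### 3.1 Proof outline

The full proof is in Appendix A. It has three phases.

- **Phase I: leaving rows out.** Boundedly many entries of $Z$ have jointly Gaussian tail exponents on the scale $s$.
- **Phase II: sufficiency.** There are at most $n$ arcs of each length, so a union bound verifies the hypothesis of Lemma 1 for all short cycles. Long cycles are cut into short ones.
- **Phase III: necessity.** A second moment argument produces a cycle for each relevant term of (9).

### 3.2 Illustrating examples

**Corollary 1.** *Assume $\rho/\log n\to\infty$ and $p\rho/(n\log n)\to\infty$. The second condition follows from the first when $p\asymp n$. For fixed $\delta>0$ and any sequence of permutations,*
$$n-h\ge(1+\delta)\,p\,(1+1/\mathsf{snr})\ \Longrightarrow\ \mathbb P(\widehat\Pi=\Pi^\natural)\to1,$$
$$n-h\le(1-\delta)\,p\,(1+1/\mathsf{snr})\ \Longrightarrow\ \mathbb P(\widehat\Pi=I_n)\to1 .$$

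*Proof.* The elementary inequalities (11) below give $s^2\le4(\mu\nu+2\nu^2)\,n\log n/(p\rho)$. Hence $\max|Z_{ij}|=o_P(\mu+\nu)$ by Theorem 1(a). Also $\mu/\nu=(n-h)/[p(1+1/\mathsf{snr})]$. So, with probability tending to one, every row $i$ of $M$ has its unique maximum at $j=i$ in the first case and at $j=i^-$ in the second. ∎

For fixed $\tau_p,\tau_h>0$ with $\tau_p+\tau_h<1$, the critical signal-to-noise ratio is thus
$$\mathsf{snr}_*=\frac{\tau_p}{1-\tau_h-\tau_p}.$$
If $\tau_p+\tau_h>1$, recovery fails even without noise.

**Remark 1.** For fixed $\tau_p\in(0,1)$, the root $\tau_h$ of (3) is of order $1/\log n$, while the true critical value is $1-\tau_p$. In our notation, the leading term of $\operatorname{Var}\Xi$ in Zhang and Li (2023b) is $\tau_h(1-\tau_h)\nu^2$. This is the variance of the two-valued variable $\nu\mathbf 1\{i\text{ is fixed}\}$, to which the heuristic assigns a Gaussian tail. At moderate sizes the two answers can be close: for $n=500$ and $p=100$, they are about $0.75$ and $0.8$.

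**Example 1 (the price of not knowing $B$).** Assume $\rho/\log n\to\infty$, $\Gamma\to0$, $f/n\to\alpha\in(0,1)$ and $pm/(n\log n)\to\kappa<\infty$. Let $\mathsf{snr}=u\log n/m$ for a fixed $u>0$. Then $a\sim m\sigma^2$ and $b\sim m\sigma^4$. In units of $\sigma^2n\log n$,
$$\mu\to\alpha u,\qquad\nu\to\kappa,\qquad s\to2\sqrt{\alpha^2u+\kappa}.$$
The equation $\mu=s$ has the root $u_*=2+2\sqrt{1+\kappa/\alpha^2}$, and recovery fails for $u<u_*$. If $\kappa\le1+2\alpha$, then $\nu\le s/2$ in the limit for all $u\ge u_*$, so $\mu_*\sim s$ by (7). In this range the threshold is
$$\mathsf{snr}_*=\Big(2+2\sqrt{1+\kappa/\alpha^2}\Big)\frac{\log n}{m}.$$
At $\kappa=0$ it equals the oracle threshold $4\log n/m$.

**Example 2 (beyond transpositions).** Let $\Gamma\to0$ and $\nu=0.55s$. The supremum in (6) is then about $0.4530s$. It is attained at $(\ell,j,\epsilon)=(1,3,1)$, a cycle with five rows. Transpositions alone would give $0.45s$, and the first moment bound in (7) gives about $0.4545s$. Neither of these simpler calculations finds the threshold.

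## 4 Extension to the Critical Window

We now examine the region $\mu\approx\nu$ in proportional dimensions. Put
$$\zeta=pa^2+p^2b-2pfd-2(f-p)aT,$$
$$w_1=npb+f^2d+\zeta,\qquad w_2=(f+2c_2)T^2+f^2T_2+\zeta,$$
and
$$x_2=\frac{\mu-\nu}{\sqrt{w_1+w_2}},\qquad x_\ell=\frac{\sqrt\ell\,(\mu-\nu)}{\sqrt{2w_1+w_2}}\quad(\ell\ge3). \tag{10}$$

**Theorem 2.** *Assume $p\asymp n$, $m=O(n)$ and $\rho\ge n^c$ for a constant $c>0$.*

*(a) For any sequence of permutations with $\liminf x_3>0$,*
$$\mathbb P(\text{recovery})=\prod_{\ell\ge2}\Phi(x_\ell)^{c_\ell}+o(1).$$

*(b) Let $h\to\infty$, and let $\pi$ be uniform among permutations with $h$ displaced rows, independently of $(X,W)$. Evaluate (10) with $c_2=0$. Then, with no condition on $x_3$ and with $e^{-\infty}=0$,*
$$\mathbb P(\text{recovery})=\exp\Big(-\sum_{\ell\ge2}\frac{\Phi(-x_\ell)}{\ell}\Big)+o(1).$$

### 4.1 Proof outline

In the window, a jump costs about $\nu$, which is far more than the noise in any entry. Only pure cycles can then cause failure. After the rows of a few short pure cycles are left out, their scores are independent quadratic forms, which are nearly Gaussian. Appendix B gives the details.

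### 4.2 An illustrating example

Take $B=I_p$, $\sigma=0$, $p/n\to\tau_p\in(0,1)$ and $n-h=p+t\sqrt n+o(\sqrt n)$, with $\pi$ uniform as in (b). Then $w_1\sim p^2(n+p)$ and $w_2\sim2p^3$. The recovery probability tends to zero for $t\le0$. For $t>0$ it tends to
$$\exp\Big\{-\frac12\Phi\Big(\frac{-t}{\sqrt{1+3\tau_p}}\Big)-\sum_{\ell\ge3}\frac1\ell\,\Phi\Big(\frac{-t\sqrt\ell}{\sqrt{2+4\tau_p}}\Big)\Big\}.$$
The window has width of order $\sqrt n$ in $h$, and it lies on one side of $h=n-p$.

## 5 Conclusion

We have determined the threshold of the one-step estimator and, in proportional dimensions, its critical window. Both are governed by the identity matching that the diagonals of the Gram matrices plant in the scores. They are thresholds of this estimator, and are not information-theoretic limits.

Our results do not cover non-Gaussian designs or effective rank $O(\log n)$. Outside the regime of Corollary 1, our converse requires $h=n^{1-o(1)}$.

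## A Analysis of the Threshold

This appendix proves Theorem 1. The standard facts that we use are stated in Appendix C.

### A.1 Notations

Let $V=\sqrt{npb}$ and $q=\log n\cdot\min\{(\rho/\log n)^{1/4},\log n\}$. Then $q/\log n\to\infty$, $q\le\log^2n$ and $q=o(\sqrt{\rho\log n})$.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(n^{-A})$ for every $A$. Such bounds, and the accompanying error terms, are uniform over the index sets involved. The letter $C$ denotes constants.

Adding $\sigma^2$ to the eigenvalues of $B^\top B$ cannot decrease their ratios to the largest one. Hence $b\ge\rho\|\Sigma\|^2$. Combining this with $b\le a\|\Sigma\|$, $T_2\le T\|B\|^2$ and Cauchy–Schwarz gives
$$\begin{gathered}\rho\le\min(p,m),\qquad\|\Sigma\|^2\le\frac b\rho,\qquad\sigma^2\le\|\Sigma\|\le\frac a\rho,\qquad b\le\frac{a^2}\rho,\\ T_2\le\frac{T^2}\rho,\qquad T^2\le pb,\qquad T_2\le d\le b,\qquad\|B\Sigma^{1/2}\|^2\le\frac d\rho .\end{gathered} \tag{11}$$

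The vectors $\xi_i=(X_{\pi(i)},W_i)$ are i.i.d. standard normal. With $P=[I_p,0]$ and $R=[B^\top,\sigma I_m]$, we have
$$X_k=P\xi_{k^-},\quad Y_k=R\xi_k,\quad PP^\top=I_p,\quad RR^\top=\Sigma,\quad PR^\top=B.$$
For $J\subset[n]$, define
$$H_J=P^\top\Big(\sum_{k\in J}X_kY_k^\top\Big)R,\qquad H_B=P^\top BR,\qquad E_J=H_J-f_JH_B,$$
where $f_J$ counts the fixed rows in $J$. Then $\mathbb EE_J=0$, and
$$\operatorname{tr}H_B=T,\qquad\|H_B\|_F^2=d,\qquad\operatorname{tr}H_B^2=T_2,\qquad\|H_B\|^2\le d/\rho .$$
Let $g_J$ count the $k\in J$ with $\pi(k)\in J$ and $\pi^2(k)=k$, so that $g_{[n]}=f+2c_2$.

Finally, put $J(I)=[n]\setminus(I\cup\pi(I))$. The matrix $H_{J(I)}$ is independent of $(\xi_i)_{i\in I}$.

### A.2 Main computation

Rescale $(B,\sigma)$ so that $\Lambda=1$. It suffices to work along a subsequence on which $\mu,\nu,s$ and
$$v_1=(f^2\sigma^2T+npb)\log n,\qquad v_2=2c_2T^2\log n,\qquad\gamma_\ell=\frac{\log\max(c_\ell,1)}{\log n}\quad(\ell\ge2)$$
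all converge. We use the same letters for the limits. Then $v_1+v_2=s^2/4$, $v_2\le v_1$, and $\Gamma$ converges to $\sup_\ell\sqrt{\gamma_\ell/\ell}$.

The following proposition is proved in Section A.3.

**Proposition 1.** *Let $I$ be a deterministic set of at most $n/\log n$ rows, of which $O(1)$ are fixed. Put $H=H_{J(I)}$ and $Z'_{ij}=\xi_j^\top H\xi_i-\mathbf 1\{i=j\}\operatorname{tr}H$. Then, w.o.p., $\max_{i,j\in I}|Z_{ij}-Z'_{ij}|=o(1)$ and*
$$\|H\|_F^2\log n=v_1+o(1),\qquad\operatorname{tr}(H^2)\log n=v_2+o(1),\qquad\|H\|\log n=o(1). \tag{12}$$
*Suppose $s>0$, and let $I_0\subset I$ have fixed size. Conditionally on $H$, and uniformly over $H$ satisfying (12):*

*(i) For fixed $u>0$, $\ \mathbb P\big(\sum_{e\in I_0^2}(Z'_e)^2\ge u\big)\le n^{-2u/s^2+o(1)}$.*

*(ii) Let $z$ be a fixed matrix indexed by $I_0^2$. If $v_2=0$ or $z$ is symmetric, then*
$$\mathbb P\big(Z'_e/z_e\ge1\text{ whenever }z_e\ne0\big)=n^{-2\|z\|_F^2/s^2+o(1)} .$$

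If $s=0$, then (12), Fact 1 and a union bound give $\max|Z_{ij}|=o_P(1)$. Part (a) of the theorem then follows from (5), and part (b) follows by taking any pure cycle.

Assume from now on that $s>0$. By (i) and a union bound over the $n^2$ entries, $\max|Z_{ij}|\le s+o_P(1)$.

**Proof of Theorem 1(a).** Fix $\bar s>s$ and an integer $L\ge2$. There are $O(n^j)$ families of $j$ disjoint arcs with fewer than $2L$ rows in total. Apply (i) with $u$ between $s^2j/2$ and $\bar s^2j/2$. With probability tending to one, every non-pure cycle with fewer than $2L$ rows then satisfies the hypothesis of Lemma 1 with $\bar s$. By (5), all such cycles have
$$D(\omega)/|\omega|\ge\mu-\nu-\Delta(\bar s,\nu)-o(1).$$

There are at most $n^{\gamma_\ell+o(1)}$ pure cycles of length $\ell<2L$. By (i), all of them satisfy $\sum_eZ_e^2\le\gamma_\ell s^2/2+o_P(1)$. Cauchy–Schwarz over the $2\ell$ entries gives
$$D(\omega)/\ell\ge\mu-\nu-s\sqrt{\gamma_\ell/\ell}-o_P(1).$$
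Thus every cycle with fewer than $2L$ rows has $D(\omega)/|\omega|\ge\mu-\mu_*-(\bar s-s)-o_P(1)$.

Cut a longer cycle into consecutive stretches of $L$ to $2L-1$ rows. Close each stretch into a cycle by sending its last row to its first. This changes one off-diagonal term per stretch, by at most $\nu+2\max|Z_{ij}|$, which is below $3$ with probability tending to one. Therefore
$$\mathsf{gap}\ge\mu-\mu_*-(\bar s-s)-3/L-o_P(1).$$
Let $\bar s\downarrow s$ and $L\to\infty$. ∎

For the converse we use the following construction. Take a fixed number $r$ of *pools*, each containing $n^{\gamma+o(1)}$ arcs of displaced rows, where $\gamma>0$. The arcs in pool $t$ have a fixed length $\ell_t$, and $k=\sum_t\ell_t\ge2$. All arcs are disjoint. Choosing one arc from each pool and joining them in cyclic order gives a cycle $\omega$.

**Lemma 2.** *Give the $2k$ entry positions weights $\alpha_e>0$ such that $\sum_{e\subset\mathcal A}\alpha_e\le|\mathcal A|$ for all $\mathcal A$. If $v_2>0$, assume also that $k=2$ and the weights are equal. Then*
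$$\max_\omega\sum_{i\in\omega}(Z_{i,\omega(i)}-Z_{ii})\ge s\sum_e\sqrt{\gamma\alpha_e/2}-o_P(1).$$

*Proof.* Shrink the pools, without changing $\gamma$, so that their union $I$ has at most $n/\log n$ rows. Condition on $H$ satisfying (12).

Fix $0<\gamma'<\gamma$ and put $z_e=\pm s\sqrt{\gamma'\alpha_e/2}$, with the minus sign on diagonal entries. Let $N$ count the cycles with $Z'_e/z_e\ge1$ on all their entries. Write $\alpha=\sum_e\alpha_e$ and $\alpha(\mathcal A)=\sum_{e\subset\mathcal A}\alpha_e$.

By (ii), each cycle is counted with probability $n^{-\gamma'\alpha+o(1)}$. Cycles with no common arc give independent events. Two cycles that agree exactly in the pools $\mathcal A$ share exactly the entries $e\subset\mathcal A$. By (ii), both are counted with probability $n^{-\gamma'(2\alpha-\alpha(\mathcal A))+o(1)}$. When $v_2>0$, the matrices $z$ used here are symmetric, as (ii) requires. Hence
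$$\frac{\operatorname{Var}N}{(\mathbb EN)^2}\le\sum_{\mathcal A\ne\emptyset}n^{-\gamma|\mathcal A|+\gamma'\alpha(\mathcal A)+o(1)}\to0 .$$
So $N>0$ with probability tending to one. Replace $Z'$ by $Z$ and let $\gamma'\uparrow\gamma$. ∎

These cycles contain no fixed row, so (5) is an equality. They have at most $r$ jumps, and having fewer only lowers $D(\omega)$.

**Proof of Theorem 1(b).** We must show $\mathsf{gap}\le\mu-\mu_*+o_P(1)$.

*Case $v_2=0$.* If $\gamma_\ell>0$, apply Lemma 2 to a single pool of pure $\ell$-cycles, with $\gamma=\gamma_\ell$ and $\alpha_e=1/(2\ell)$. This gives
$$\mathsf{gap}\le\mu-\nu-s\sqrt{\gamma_\ell/\ell}+o_P(1). \tag{13}$$

Next fix a triple $(\ell,j,\epsilon)$ in (6), and let $\bar\ell=\max(\ell,\ell+\epsilon)$. Then $k/r>\bar\ell-1$. Suppose $\gamma_{\ell'}=1$ for some $2\le\ell'<\bar\ell$. The triple's value is then at most $s\sqrt{r/k}\le s/\sqrt{\ell'}$, so it is already covered by (13).

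Otherwise, since $h=n^{1-o(1)}$, there are $n^{1-o(1)}$ displaced rows in cycles of $\pi$ of length at least $\bar\ell$. We can therefore form, with $\gamma=1$, one *special* pool of arcs of length $\ell+\epsilon$ and $j$ *ordinary* pools of arcs of length $\ell$.

Split the entries into two groups. The first consists of the entries inside the special arc, together with its two joining entries if $\epsilon=-1$. It has $2\ell+\epsilon$ entries, and each gets weight $1/(2\ell+\epsilon)$. Each of the other $2j\ell+\epsilon$ entries gets weight $j/(2j\ell+\epsilon)$.

We check the condition of Lemma 2 for a set $\mathcal A$ with $j'$ ordinary arcs. The first group contributes at most $1$, and contributes nothing unless the special arc is in $\mathcal A$. The second group contributes at most $j'$. This is clear for $j'\in\{0,j\}$. For $0<j'<j$ there are two possibilities:

- If $\epsilon=1$, then $\mathcal A$ contains at most $j'$ joining entries, hence at most $2\ell j'$ entries of the second group.
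- If $\epsilon=-1$, then $\mathcal A$ contains at most $2\ell j'-1$ entries of the second group, and $j(2\ell j'-1)\le j'(2\ell j-1)$.

In both cases their weight is at most $j'$. Finally,
$$\sum_e\sqrt{\alpha_e/2}=\sqrt{\ell+\tfrac\epsilon2}+j\sqrt{\ell+\tfrac\epsilon{2j}}.$$
So Lemma 2 bounds $\mathsf{gap}$ by $\mu-\nu$ minus the triple's value, up to $o_P(1)$. Taking suprema over triples, and over $\ell$ in (13), finishes this case.

*Case $v_2>0$.* Since $v_2\le(2c_2/n)v_1$ before the limit, we have $c_2\asymp n$, so $\Gamma\to1/\sqrt2$. By (7), $\mu_*=\max(s,\nu+s/\sqrt2)$ in the limit. Inequality (13) remains valid for $\ell=2$ and gives the second term. For the first, apply Lemma 2 to two pools of single rows, with $\gamma=1$ and all four weights equal to $1/2$. This gives $\mathsf{gap}\le\mu-s+o_P(1)$. ∎

### A.3 Supporting lemmas

Lemmas 3 and 4 assume only $\rho/\log n\to\infty$ and do not use the normalization $\Lambda=1$. Put $G=XX^\top-pI_n$ and $K=YY^\top-aI_n$.

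**Lemma 3.** *W.o.p., for all $I$ and all $i,j\in I$,*
$$M_{ij}=\xi_j^\top H_{J(I)}\xi_i+\nu\mathbf 1\{j=i^-\}+aG_{i,\pi(j)}+pK_{i,\pi(j)}+O\big(|I|\,qV/\sqrt n\big),$$
*and all entries of $aG$ and $pK$ are $O(\nu\sqrt{q/\rho})$.*

*Proof.* By Fact 1, (11) and $q\le\rho$, w.o.p. all entries satisfy $|G_{kl}|\le C\sqrt{pq}$ and $|K_{kl}|\le C\sqrt{bq}$. This gives the last claim. Next,
$$M_{ij}-\xi_j^\top H_{J(I)}\xi_i=\sum_{k\in I\cup\pi(I)}(aI_n+K)_{ik}\,(pI_n+G)_{k,\pi(j)}.$$
The range of summation contains both $i$ and $\pi(j)$. Expanding gives the stated terms, and at most $2|I|$ products of size $O(q\sqrt{pb})$. ∎

**Lemma 4.** *For each $J$ and each deterministic matrix $H_0$, w.o.p.,*
$$|\operatorname{tr}E_J|\le CqV/\sqrt p,\qquad\|E_J\|\le C\big(V/\sqrt\rho+p\|\Sigma\|+a\big),$$
$$\|H_0+E_J\|_F^2=\|H_0\|_F^2+|J|pb+O(\mathcal R),\qquad\operatorname{tr}\big[(H_0+E_J)^2\big]=\operatorname{tr}H_0^2+g_JT^2+O(\mathcal R),$$
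*where $\mathcal R=V(V+\|H_0\|_F)/\sqrt\rho$.*

*Proof.* **Moments.** For $A=\sum_{k\in J}X_kY_k^\top$, Wick's formula gives
$$\operatorname{Cov}(A_{uv},A_{u'v'})=|J|\,\mathbf 1\{u=u'\}\Sigma_{vv'}+g_JB_{uv'}B_{u'v}.$$
Consequently
$$\operatorname{Var}(\operatorname{tr}E_J)=|J|d+g_JT_2,\qquad\mathbb E\|E_J\|_F^2=|J|pb+g_Jd,\qquad\mathbb E\operatorname{tr}E_J^2=g_JT^2+|J|d. \tag{14}$$
Note that $nd\le V^2/p$. Since $\operatorname{tr}E_J$ is a centered quadratic form, Fact 1 gives the trace bound.

**Operator norm.** Split $J$ into its fixed rows and three classes of displaced rows, none of which contains both $k$ and $k^-$. Within each of the four classes, the vectors
$$\big(\|\Sigma\|^{1/2}X_k,\ \|\Sigma\|^{-1/2}\Sigma^{1/2}Y_k\big)$$
are i.i.d. Gaussian. Their covariance has norm at most $2\|\Sigma\|$ and trace $p\|\Sigma\|+b/\|\Sigma\|$.

We have $\|E_J\|=\|(A-\mathbb EA)\Sigma^{1/2}\|$, and the matrix on the right is an off-diagonal block of the centered sum of their outer products. Fact 2 with $t=q\le p$, applied to each class, gives
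$$\|E_J\|\le C\big(\|\Sigma\|\sqrt{np}+\sqrt{nb}+p\|\Sigma\|+a\big).$$
Now use (11).

**Quadratic quantities.** Let $U$ be the matrix with rows $\xi_i^\top$. Then $H_J=P^\top PU^\top NUR^\top R$ for a partial permutation matrix $N$. Let $F_+$ and $F_-$ be the Frobenius norms of the symmetric and antisymmetric parts of $H_0+E_J$. Differentiating in $U$ gives, almost everywhere,
$$\|\nabla F_\pm\|_F\le\|UR^\top R\|+\|UP^\top\|\,\|\Sigma\| .$$
By Fact 3, the right side has $L^q$ norm at most
$$C\big(\sqrt b+\|\Sigma\|\sqrt{n+p}\big)\le C\sqrt{b(n+p)/\rho}.$$
Since $q(n+p)\le2np$, Fact 3 then gives $\|F_\pm-\mathbb EF_\pm\|_{L^q}\le CV/\sqrt\rho$.

By Markov's inequality, $F_\pm=(\mathbb EF_\pm^2)^{1/2}+O(V/\sqrt\rho)$ w.o.p., and so $F_\pm^2=\mathbb EF_\pm^2+O(\mathcal R)$. The two quantities in the lemma are $F_+^2+F_-^2$ and $F_+^2-F_-^2$, and their means follow from (14). ∎

**Proof of Proposition 1.** Since $\Lambda=1$, the inequalities (11) give
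$$V^2\le\frac1{\log n},\qquad f^2d\le\frac C{\log n},\qquad\max\big(f^2T_2,\ fT^2,\ T,\ a,\ p\|\Sigma\|\big)\le\frac1\rho .$$
By Lemma 4, each $J$ therefore satisfies, w.o.p.,
$$\operatorname{tr}H_J=f_JT+o(1),\qquad\|H_J\|=o(1/\log n). \tag{15}$$
For $J=J(I)$ we have $|J|=n-o(n)$, $f_J=f-O(1)$ and $g_J=f+2c_2-o(n)$. Also $nT^2\le V^2$ and $nd\le V^2/p$. So Lemma 4 with $H_0=f_JH_B$ gives (12), and (15) gives $\operatorname{tr}H=\mu+o(1)$.

For $i,j\in I$, let $J'=J(\{i,j\})\setminus J(I)$. Lemma 3 for the set $\{i,j\}$ gives
$$Z_{ij}-Z'_{ij}=\xi_j^\top H_{J'}\xi_i+o(1).$$
The matrix $H_{J'}$ is independent of $(\xi_i,\xi_j)$, and $|J'|=o(n)$ and $f_{J'}=O(1)$. By Lemma 4 and (15), w.o.p. its trace is $o(1)$, and both its squared Frobenius norm and its operator norm are $o(1/\log n)$. Fact 1 shows that $\xi_j^\top H_{J'}\xi_i=o(1)$ w.o.p. A union bound over $i,j$ proves the first claim.

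Now condition on any sequence of matrices $H$ satisfying (12), and fix a matrix $\Theta$ indexed by $I_0^2$. The variable $\langle\Theta,Z'\rangle$ is a centered quadratic form. Its matrix has norm at most $\|\Theta\|\|H\|$, and
$$\operatorname{Var}\langle\Theta,Z'\rangle=\|\Theta\|_F^2\|H\|_F^2+\operatorname{tr}\Theta^2\,\operatorname{tr}H^2. \tag{16}$$
The cumulant formula in Fact 1 gives
$$\frac{\log\mathbb E\exp(\langle\Theta,Z'\rangle\log n)}{\log n}\to\frac{(v_1+v_2)\|\Theta_+\|_F^2+(v_1-v_2)\|\Theta_-\|_F^2}2,$$
where $\Theta_+$ and $\Theta_-$ are the symmetric and antisymmetric parts of $\Theta$.

By Fact 4, $Z'$ satisfies a large deviation principle at speed $\log n$. Its rate at $z$ is at least $2\|z\|_F^2/s^2$, with equality if $v_2=0$ or $z$ is symmetric. This gives (i) and the upper bound in (ii). For the lower bound, note that $(1+\delta)z$ lies in the interior of the event for every $\delta>0$. The bounds are uniform because the sequence $H$ was arbitrary. ∎

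## B Analysis of the Critical Window

This appendix proves Theorem 2. Here $q=\log^2n$ for large $n$. The letter $\eta$ denotes any quantity that is $O(n^{-c'})$ for some $c'>0$. Let $L=\lceil\log^5n\rceil$. Steps II to IV assume $\liminf x_3>0$.

**Step I: the leave-out matrix.** Put $H_0=fH_B-aP^\top P-pR^\top R$. Expanding gives
$$\|H_0\|_F^2=f^2d+\zeta,\qquad\operatorname{tr}H_0^2=f^2T_2+\zeta .$$
By (11), $a\le\sqrt{mb}$ and the assumptions, each of the three terms of $H_0$ has Frobenius norm $O(V)$ and operator norm $\eta V$. Since $\|H_0\|_F^2+\operatorname{tr}H_0^2\ge0$, both $w_1$ and $w_1+w_2$ lie in $[V^2,CV^2]$. Also $V=\eta\nu$.

Let $I$ have polylogarithmic size, let $J=J(I)$, and put $\widetilde H=H_J-aP^\top P-pR^\top R$. The numbers $|J|,f_J,g_J$ differ from $n,f,f+2c_2$ by at most $4|I|$. So Lemma 4 gives, w.o.p.,
$$\begin{gathered}\operatorname{tr}H_J=\mu+\eta V,\qquad\|H_J\|_F\le CV,\qquad\|\widetilde H\|=\eta V,\\ \|\widetilde H\|_F^2=w_1+\eta V^2,\qquad\operatorname{tr}\widetilde H^2=w_2+\eta V^2 .\end{gathered} \tag{17}$$
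Taking $I=\{i,j\}$, Lemma 3 and Fact 1 show that $\max|Z_{ij}|=\eta\nu$ w.o.p.

**Step II: long arcs.** The assumption on $x_3$ gives $\mu-\nu\ge V/C$ for large $n$. For a displaced row, put $D_i=M_{ii}-M_{i,i^-}$.

Consider an arc of $\ell<2L$ displaced rows. Let $I$ consist of these rows and their images under $\pi^{\pm1}$. By Lemma 3, the sum of $D_i$ over the arc is, w.o.p.,
$$\sum_i\Big[(\xi_i-\xi_{i^-})^\top H_J\xi_i-\nu+a(G_{i,\pi(i)}-G_{ii})+p(K_{i,\pi(i)}-K_{ii})\Big]+\eta V. \tag{18}$$
Given $H_J$ satisfying (17), the sum in (18) is a quadratic form in $(\xi_i)_{i\in I}$ plus a constant. Its mean is $\ell(\mu-\nu)+\eta V$. Applying (16) to each of its six parts shows that its variance is $O(\ell V^2)$.

By Fact 1, its deviation is $O(q\sqrt\ell\,V)$ w.o.p., which is $o(\ell V)$ when $\ell\ge L$. There are at most $nL$ arcs with length in $[L,2L)$, and longer arcs can be cut into these. Hence, w.o.p., $\sum_iD_i>0$ on every arc with at least $L$ rows.

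**Step III: only short pure cycles matter.** Take any arc of a non-pure cycle $\omega$. Its last row contributes at least $\mu-2\max|Z_{ij}|$ to $D(\omega)$. By Step II and $\mu\ge\nu$, its other rows contribute at least $-2L\max|Z_{ij}|$. The total is positive by Step I. Pure cycles of length at least $L$ have $D(\omega)>0$ by Step II.

So, w.o.p., recovery holds if and only if $N=0$, where $N$ counts the pure cycles with $|\omega|<L$ and $D(\omega)\le0$.

**Step IV: asymptotic independence.** Fix $j$, take distinct pure cycles $\omega_1,\dots,\omega_j$ shorter than $L$, and let $I$ be their union. For such a cycle of length $\ell$, reindexing (18) gives
$$D(\omega)=\sum_{i\in\omega}(\xi_i-\xi_{i^-})^\top\widetilde H\xi_i+\ell\nu+\eta V. \tag{19}$$
Given $H_J$, the main terms for different cycles are independent. Each has mean $\ell(\mu-\nu)+\eta V$.

The coefficient matrix $\Theta$ in (19) is the identity minus a cyclic shift. So $\|\Theta\|\le2$ and $\|\Theta\|_F^2=2\ell$. Moreover, $\operatorname{tr}\Theta^2$ equals $\ell$ for $\ell\ge3$ and equals $4$ for $\ell=2$. By (16) and (17), the variance is $(1+\eta)\ell(2w_1+w_2)$ for $\ell\ge3$ and $(1+\eta)4(w_1+w_2)$ for $\ell=2$.

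We now use the normal approximation in Fact 1. If $x_\ell\le\log n$, the errors $\eta$ change $\Phi(-x_\ell)$ by a factor $1+o(1)$. If $x_\ell>\log n$, both the true tail and the Gaussian tail are smaller than every power of $1/n$. Hence, uniformly and for every $A$,
$$\mathbb P\big(D(\omega_1)\le0,\dots,D(\omega_j)\le0\big)=(1+o(1))\prod_{t=1}^j\Phi(-x_{|\omega_t|})+O(n^{-A}).$$
It follows that $\mathbb E\binom Nj=(1+o(1))e_j+o(1)$. Here $e_j$ is the $j$-th elementary symmetric polynomial of the numbers $\Phi(-x_{|\omega|})$ over short pure cycles, so $e_j\le e_1^j/j!$.

Along subsequences with $e_1$ bounded, the Bonferroni inequalities give
$$\mathbb P(N=0)=\prod_{2\le\ell<L}\Phi(x_\ell)^{c_\ell}+o(1).$$
Along subsequences with $e_1\to\infty$, both sides tend to zero, the left by Chebyshev's inequality. The factors with $\ell\ge L$ have product $1-o(1)$, because $x_\ell\ge\sqrt L/C$. This proves (a).

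**Step V: a random permutation.** By Fact 5, $c_2=O_P(1)$. Setting $c_2=0$ therefore changes the $x_\ell$ by a factor $1+o_P(1)$. Pass to a subsequence on which $x_2$ and $x_3$ converge in $[-\infty,\infty]$.

If $\lim x_3>0$, apply (a) conditionally on $\pi$. The factors with $\ell>k$ change the expected product by at most $\sum_{\ell>k}3\Phi(-x_\ell)/\ell+o(1)$, which is uniformly small for large $k$. For the factors with $\ell\le k$, Fact 5 and the Poisson generating function give $\exp(-\sum_{2\le\ell\le k}\Phi(-x_\ell)/\ell)+o(1)$. This proves (b) in this case.

If $\lim x_3\le0$, the right side of (b) tends to zero. Fix $j$. Since $\sum_\ell1/\ell$ diverges, Fact 5 gives $j$ pure cycles of bounded length with probability arbitrarily close to one. Formula (19) and its variance calculation did not use the sign of $x_3$. By Fact 1, all $j$ cycles have $D(\omega)>0$ with probability at most $2^{-j}+o(1)$. Letting $j\to\infty$ shows that the recovery probability tends to zero. ∎

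## C Useful Facts

**Fact 1 (Gaussian quadratic forms).** Let $g$ be standard normal, $A$ symmetric, and $Q=g^\top Ag-\operatorname{tr}A$. For $j\ge2$, the $j$-th cumulant of $Q$ is $2^{j-1}(j-1)!\operatorname{tr}A^j$. For $t>0$,
$$\mathbb P\big(|Q|>2\sqrt t\,\|A\|_F+2t\|A\|\big)\le2e^{-t}$$
(Boucheron, Lugosi and Massart, 2013, Example 2.12).

Suppose $\operatorname{Var}Q=1$ and $\|A\|\le\delta$, with $\delta$ small. Then the cumulants of order $j\ge3$ are at most $(j-2)!(4\delta)^{j-2}$ in absolute value. Theorem 2.1 of Döring, Jansen and Schubert (2021) therefore gives
$$\mathbb P(\pm Q\ge t)=\Phi(-t)\big(1+O(\delta(1+t)^3)\big),\qquad0\le t\le\delta^{-1/3}.$$

**Fact 2** (Koltchinskii and Lounici, 2017, Corollary 2). Let $z_1,\dots,z_N$ be i.i.d. $\mathcal N(0,S)$. Let $t\ge1$ and $u=\operatorname{tr}S+t\|S\|$. With probability at least $1-e^{-t}$,
$$\Big\|\sum_k(z_kz_k^\top-S)\Big\|\le C\big(\sqrt{N\|S\|u}+u\big).$$

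**Fact 3** (Pisier, 1986; Gordon, 1985). A locally Lipschitz function $F$ of a standard normal vector satisfies, for $q\ge2$,
$$\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\big\|\,|\nabla F|\,\big\|_{L^q}.$$
If $U$ is a standard normal matrix with $n$ rows and $A$ is deterministic, then $\mathbb E\|UA\|\le\|A\|_F+\sqrt n\|A\|$. Together these bound the $L^q$ norm of $\|UA\|$ by $\|A\|_F+C\sqrt{n+q}\,\|A\|$.

**Fact 4** (Gärtner–Ellis; Dembo and Zeitouni, 1998, Theorem 2.3.6). Let $z_n$ be random vectors of fixed dimension, and let $t_n\to\infty$. Suppose $t_n^{-1}\log\mathbb Ee^{t_n\langle\theta,z_n\rangle}$ converges for all $\theta$ to a finite differentiable function. Then $z_n$ satisfies a large deviation principle at speed $t_n$, and the rate is the Legendre transform of that function.

**Fact 5 (cycle counts).** The cycle counts of a uniform permutation converge in finite-dimensional distribution to independent Poisson variables with means $1/\ell$ (see Arratia and Tavaré, 1992). Their expectations are at most $1/\ell$. Conditioning on $c_1=0$ gives the same limit for $(c_2,c_3,\dots)$ in a uniform derangement of $h\to\infty$ points. That event has probability at least $1/3$, so $\mathbb Ec_\ell\le3/\ell$ for a uniform derangement.
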